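# Holes in the Fixed Point Set of the Set-based Bellman Operator: Sharp Thresholds at Discount Factors 1/2, 2/3 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the costs of a Markov decision process (MDP) fluctuate within intervals, value iteration approaches the fixed point set of a set-based Bellman operator. We ask whether this set can have holes. For intervals of equal width, we show that it is star-shaped when the discount factor satisfies $\gamma\le1/2$, contractible when $\gamma\le 2/3$, and has simply connected $\delta$-neighbourhoods when $\gamma\le 3/4$. All three constants are sharp. We then determine exactly which finite polyhedra occur as retracts of a fixed point set: the contractible ones for $\gamma\le2/3$, the simply connected ones for $2/3<\gamma\le3/4$, and the connected ones for $\gamma>3/4$. The classification extends to unequal widths, and the examples arise in single controller stochastic games. For the Shapley operator of a zero-sum game, the middle regime disappears.

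## 1 Introduction

Value iteration is often run with costs that change between iterations. The costs may be re-estimated from samples, corrupted by approximation errors, or influenced by an opponent who is also learning. The iterates then need not converge. Li, Adjé, Garoche and Açıkmeşe [1] showed that, if the costs remain in a compact set, the iterates approach a compact set $\mathcal V^\star$, the unique fixed point of a *set-based Bellman operator*.

We study the shape of $\mathcal V^\star$ when each cost lies in an interval. One might expect this shape to be simple. The cost set is convex, the Bellman operator is monotone, concave and contracting, and $\mathcal V^\star$ has a least and a greatest element. In [1, Sec. 6] it is identified with the interval between these two elements. As we explain in Section 3, that interval is in general only an enclosure. This leaves a basic question: *can the fixed point set have holes?* If it does, no continuous rule can project arbitrary value estimates onto it while leaving its own points unchanged.

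The answer is governed by one number. If the half-widths of the cost intervals range from $r>0$ to $w$, set
$$\rho=\frac{\gamma}{1-\gamma}\cdot\frac wr .$$
We prove the following, with no restriction on the numbers of states and actions.

| Range of $\rho$ | Range of $\gamma$ if $w=r$ | Guarantee for $\mathcal V^\star$ | Finite polyhedra occurring as retracts |
|---|---|---|---|
| $(0,1]$ | $(0,1/2]$ | star-shaped | exactly the contractible ones |
| $(1,2]$ | $(1/2,2/3]$ | contractible | exactly the contractible ones |
| $(2,3]$ | $(2/3,3/4]$ | all $\delta$-neighbourhoods simply connected | exactly the simply connected ones |
| $(3,\infty)$ | $(3/4,1)$ | path connected | exactly the connected ones |

Each of the first three guarantees fails for some MDP as soon as $\rho$ exceeds its threshold. For example, with equal widths and $\gamma=0.7$, a fixed point set can retract onto a sphere of any dimension at least two, but never onto a circle. The first two guarantees are elementary. The main work lies in the third, which uses concavity, and in constructing every permitted polyhedron immediately above the thresholds.

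Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 proves the guarantees. Section 5 constructs the examples and proves the classification, Theorem 15. Section 6 treats stochastic games, and Section 7 exhibits a hole whose width is proportional to the size of the set.

## 2 Related Research

The existence and attractivity of $\mathcal V^\star$ are proved in [1]. The sequel [2] allows uncertain transitions and gives conditions under which the fixed point set contains its supremum and infimum. Bounds for interval MDPs go back to [3]. With equal widths, our model is approximate value iteration with bounded errors, for which the enclosing ball of radius $r/(1-\gamma)$ is classical [4]. These results locate $\mathcal V^\star$ but do not determine its topology.

The geometry of value functions obtained by varying a *stationary policy* is studied for MDPs in [5], for robust MDPs in [6], and for partially observed MDPs in [7]. Here the costs vary, and they vary in time.

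The closest topological result is Ricceri's theorem [8]. For a set-valued contraction $\mathcal Q$ with non-empty closed convex values on a Banach space, the set $\{V: V\in\mathcal Q(V)\}$ is an absolute retract. In our setting this is the set of values for *constant* costs. We determine when contractibility survives the passage to the invariant set $\mathcal V^\star$. Bifurcations of minimal invariant sets of general systems with bounded noise are studied in [9].

Two of our tools are borrowed from metric geometry. The first is the correspondence between unions of cubes and Vietoris–Rips complexes, together with the contraction of such a union onto a central cube; see [10]. The second is to contract loops by repeatedly shortening edges, in the spirit of Rips' argument for hyperbolic spaces [11, Ch. III.Γ]. To our knowledge, the thresholds and the classification are new.

## 3 MDP and Set-based Bellman Operator

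**Notation.** We write $\|\cdot\|$ for the infinity norm, $\mathcal B$ for its closed unit ball in any dimension, $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. Inequalities (including strict ones), minima and maxima of vectors are componentwise. A *box* is a product of real intervals. A simplicial complex $K$ on vertices $1,\dots,n$ is realized as the polyhedron $|K|\subset\mathbb R^n$ with vertices $e_i$. A *retraction* onto a subset is a continuous map onto it that fixes each of its points.

Consider an MDP with $S$ states, finitely many actions, transition probabilities $P_{s',sa}$, costs $C_{sa}$ and discount factor $\gamma\in(0,1)$. Its Bellman operator is
$$f_C(V)_s=\min_a\Big\{C_{sa}+\gamma\sum_{s'}P_{s',sa}V_{s'}\Big\}.$$
This operator is order preserving, componentwise concave, and satisfies $f_C(V+t\mathbf 1)=f_C(V)+\gamma t\mathbf 1$. In particular, it is a $\gamma$-contraction.

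For a compact cost set $\mathcal C$, the set-based Bellman operator
$$F_{\mathcal C}(\mathcal V)=\{f_C(V): C\in\mathcal C,\ V\in\mathcal V\}$$
is a $\gamma$-contraction on non-empty compact sets in the Hausdorff distance $d_H$, and $\mathcal V^\star$ is its unique fixed point [1, 2].

### 3.1 Interval costs

**Definition 1.** An *interval MDP* has cost set $\mathcal C=[\underline C,\overline C]$ with $\underline C<\overline C$. Let $r$ and $w$ be the least and greatest of the half-widths $(\overline C_{sa}-\underline C_{sa})/2$. The *uncertainty ratio* is $\rho=\gamma w/((1-\gamma)r)$.

Write $\underline f$, $\overline f$ and $f^\circ$ for the Bellman operators of $\underline C$, $\overline C$ and their midpoint. Let $V^\circ$ be the fixed point of $f^\circ$. Then
$$f^\circ-w\mathbf 1\le\underline f\le f^\circ-r\mathbf 1,\qquad f^\circ+r\mathbf 1\le\overline f\le f^\circ+w\mathbf 1. \tag{1}$$
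Define the box $\mathcal Q(V)=[\underline f(V),\overline f(V)]$. It contains $f^\circ(V)+r\mathcal B$, with equality when $w=r$.

**Definition 2.** A *history* is a bounded sequence $x=(x^0,x^1,\dots)$ in $\mathbb R^S$ such that $x^k\in\mathcal Q(x^{k+1})$ for all $k$. The set of histories is denoted by $\Omega$.

The index runs backwards in time, so $x^0$ is the current iterate.

**Lemma 3.** For every interval MDP:

1. $\{f_C(V):C\in\mathcal C\}=\mathcal Q(V)$, and hence $\mathcal V^\star=\bigcup_{V\in\mathcal V^\star}\mathcal Q(V)$.
2. $\|V-V^\circ\|\le w/(1-\gamma)$ for all $V\in\mathcal V^\star$.
3. $\mathcal V^\star=\{x^0:x\in\Omega\}$, and every term of a history lies in $\mathcal V^\star$.

*Proof.* Component $s$ of $f_C(V)$ is a continuous, non-decreasing function of row $s$ of $C$. The rows vary independently, which gives (1).

If $V'\in\mathcal Q(V)$, then $\|V'-V^\circ\|\le\gamma\|V-V^\circ\|+w$. Maximizing over $\mathcal V^\star$ gives (2).

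By the first statement, every point of $\mathcal V^\star$ has a predecessor in $\mathcal V^\star$ and so extends to a history. Conversely, along a history we have $\operatorname{dist}(x^k,\mathcal V^\star)\le\gamma\operatorname{dist}(x^{k+1},\mathcal V^\star)$, because each $f_C$ maps $\mathcal V^\star$ into itself. These distances are bounded, so they all vanish. ∎

**Remark 4.** The box between the fixed points of $\underline f$ and $\overline f$ is mapped into itself by $F_{\mathcal C}$, and both of these points lie in $\mathcal V^\star$. It is therefore the smallest box containing $\mathcal V^\star$, and the coordinate bounds of [1, Sec. 6] are exact. The equality of sets asserted there can fail. Take two states that both move to state 1, with one action and costs in $[-1,1]$. Then $|V_1-V_2|\le2$ on $\mathcal V^\star$, whereas the box is $(1-\gamma)^{-1}\mathcal B$.

Following [1], let $\mathcal U\subseteq\mathcal V^\star$ be the set of fixed points of the operators $f_C$, $C\in\mathcal C$. This set never has holes.

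**Proposition 5.** The set $\mathcal U$ is homeomorphic to $[0,1]^S$.

*Proof.* By Lemma 3, $\mathcal U=\{V:V\in\mathcal Q(V)\}$, which is compact. Each $V\in\mathcal U$ determines, continuously, a unique $\theta\in[0,1]^S$ with
$$V_s=(1-\theta_s)\underline f(V)_s+\theta_s\overline f(V)_s\quad\text{for all }s.$$
For each $\theta$ the right side is a contraction in $V$, so the equation has exactly one solution. Thus $V\mapsto\theta$ is a continuous bijection of compact sets. ∎

### 3.2 Topological tools

The *nerve* of an indexed family of sets is the complex whose simplices are the finite sets of indices with non-empty intersection. We use three standard facts.

* **(T1)** Finitely many boxes that intersect pairwise have a common point. This is checked in each coordinate.
* **(T2)** A union of convex open subsets of $\mathbb R^S$ is homotopy equivalent to their nerve [12, Cor. 4G.3].
* **(T3)** Let $Z$ be closed in a metric space $N$, and let $K$ be a finite complex. Every continuous map $Z\to|K|$ extends to a neighbourhood of $Z$. If two such maps are homotopic and one extends to $N$, then so does the other [13, Ch. IV].

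## 4 Guarantees on the Fixed Point Set

### 4.1 Star-shapedness and contractibility

The first two guarantees follow by comparing each box $\mathcal Q(V)$ with a central cube.

**Proposition 6.** If $\rho\le1$, then $\mathcal V^\star$ is star-shaped about $V^\circ$. If $\rho\le2$, then $\mathcal V^\star$ is contractible.

*Proof.* For $V\in\mathcal V^\star$, the box $\mathcal Q(V)$ contains $f^\circ(V)+r\mathcal B$, and Lemma 3 gives $\|f^\circ(V)-V^\circ\|\le\rho r$. If $\rho\le1$, all these boxes contain $V^\circ$, so their union is star-shaped.

If $\rho\le2$, they all meet the cube $V^\circ+r\mathcal B\subseteq\mathcal V^\star$. Componentwise clipping to this cube maps every box that meets the cube into itself. The straight-line homotopy from the identity to the clipping map therefore stays in $\mathcal V^\star$, and it deforms $\mathcal V^\star$ onto the cube. ∎

### 4.2 Loops

For $\rho>2$, we work with whole histories. The average of two histories need not be a history, so we first construct a repair map. Let $\ell^\infty$ denote the bounded sequences in $\mathbb R^S$, with the supremum norm and the componentwise order.

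**Lemma 7.** There is a map $\Lambda:\ell^\infty\to\Omega$ such that:

1. $\Lambda(x)=x$ for $x\in\Omega$.
2. If $u\le v+t\mathbf 1$ with $t\ge0$, then $\Lambda(u)\le\Lambda(v)+t\mathbf 1$. In particular, $\Lambda$ is 1-Lipschitz.
3. If $u^k\le\overline f(u^{k+1})$ for all $k$, then $\Lambda(u)\ge u$.

*Proof.* For $u\in\ell^\infty$, define
$$T_u(x)^k=\min\big\{\overline f(x^{k+1}),\ \max\{\underline f(x^{k+1}),u^k\}\big\}.$$
This is an order preserving $\gamma$-contraction of $\ell^\infty$. Let $\Lambda(u)$ be its fixed point. It is a history, and it equals $u$ when $u$ is a history.

Iterating $T_u$ shows that $T_u(y)\le y$ implies $\Lambda(u)\le y$, and that $T_u(y)\ge y$ implies $\Lambda(u)\ge y$. For the second statement, take $y=\Lambda(v)+t\mathbf 1$ and note that $T_u(y)\le T_v(\Lambda(v))+t\mathbf 1=y$. For the third, the hypothesis gives $T_u(u)\ge u$. ∎

Fix $x^*\in\Omega$ and put
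$$H_\lambda(x)=\Lambda\big((1-\lambda)x+\lambda x^*\big),\qquad0\le\lambda\le1. \tag{2}$$
The paths $\lambda\mapsto H_\lambda(x)^0$ show that $\mathcal V^\star$ is always path connected.

Now fix $\delta>0$ and let $\mathcal N_\delta$ be the open $\delta$-neighbourhood of $\mathcal V^\star$. By Lemma 3, it is the union of the open boxes
$$\mathcal O_x=\{V:\underline f(x^0)-\delta\mathbf 1<V<\overline f(x^0)+\delta\mathbf 1\},\qquad x\in\Omega.$$
Call $x,y\in\Omega$ *adjacent* if $\mathcal O_x$ meets $\mathcal O_y$, that is, if
$$\underline f(x^0)<\overline f(y^0)+2\delta\mathbf 1\quad\text{and}\quad\underline f(y^0)<\overline f(x^0)+2\delta\mathbf 1. \tag{3}$$
Set $\ell=2(r+\delta)/\gamma$. Since $\overline f\ge\underline f+2r\mathbf 1$, histories at distance less than $\ell$ are adjacent. Distant histories can also be adjacent, and this is the source of holes. Concavity lets us shorten such adjacencies.

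**Lemma 8.** Let $x,y$ be adjacent with $D=\|x-y\|<3\ell$. There is a history $z$ adjacent to both, at distance less than $2\ell$ from each. If $D<2\ell$, both distances can be made less than $\ell$.

*Proof.* Put $t=0$ if $D<2\ell$, and $t=\ell/2$ otherwise. In both cases $0\le D/2-t<\ell$. Let
$$u=\tfrac12(x+y)-t\mathbf 1,\qquad z=\Lambda(u).$$
Concavity gives, for every $k$,
$$\overline f(u^k)\ge\tfrac12\overline f(x^k)+\tfrac12\overline f(y^k)-\gamma t\mathbf 1. \tag{4}$$
Hence $\overline f(u^{k+1})\ge\frac12(x^k+y^k)-\gamma t\mathbf 1\ge u^k$, and so $z\ge u$ by Lemma 7. We also have $u\le x+(D/2-t)\mathbf 1$, so Lemma 7 yields
$$x-(D/2+t)\mathbf 1\le u\le z\le x+(D/2-t)\mathbf 1. \tag{5}$$
This proves the distance bounds for $x$.

For adjacency, the upper bound in (5) gives
$$\underline f(z^0)<\underline f(x^0)+\gamma\ell\mathbf 1\le\overline f(x^0)+2\delta\mathbf 1.$$
In the other direction, use $z\ge u$, (4), (1), (3) and $\gamma t\le r+\delta$:
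$$\overline f(z^0)>\tfrac12\big(\underline f(x^0)+2r\mathbf 1\big)+\tfrac12\big(\underline f(x^0)-2\delta\mathbf 1\big)-(r+\delta)\mathbf 1=\underline f(x^0)-2\delta\mathbf 1.$$
Thus $z$ is adjacent to $x$. The argument for $y$ is symmetric. ∎

**Theorem 9.** The set $\mathcal N_\delta$ is simply connected whenever $\delta>\max\{0,\ r(\rho/3-1)\}$. In particular, this holds for every $\delta>0$ when $\rho\le3$.

*Proof.* By (T2), it suffices to consider the nerve of $(\mathcal O_x)_{x\in\Omega}$. By (T1), finitely many pairwise adjacent histories span a simplex. By Lemma 3 and the choice of $\delta$,
$$\operatorname{diam}\Omega\le 2\rho r/\gamma<3\ell .$$

Every loop in the nerve is homotopic to a finite edge loop. Lemma 8 replaces an edge $xy$ by the path $xzy$ across a simplex. After two rounds, every edge of the loop has length less than $\ell$.

The maps (2) satisfy
$$\|H_\lambda(x)-H_{\lambda'}(y)\|\le\|x-y\|+3\ell|\lambda-\lambda'|.$$
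Choose a sufficiently fine partition of $[0,1]$. For consecutive partition points $\lambda,\lambda'$ and any edge $xy$ of the loop, the four histories $H_\lambda(x),H_\lambda(y),H_{\lambda'}(x),H_{\lambda'}(y)$ are then at pairwise distance less than $\ell$. They span a simplex, so the images of the loop under $H_\lambda$ and $H_{\lambda'}$ are homotopic. Since $H_0$ is the identity and $H_1$ is constant, the loop contracts. The same paths show that the nerve is connected. ∎

## 5 Fixed Point Sets with Prescribed Holes

We now show that the three guarantees are sharp. Scaling the costs scales $\mathcal V^\star$, so throughout this section $r=1$, $w\ge1$ and $\rho=\gamma w/(1-\gamma)$. Our examples have different numbers of actions in different states. Duplicating actions equalizes these numbers without changing $\mathcal Q$.

**Proposition 10.** If $\rho>1$, there is a four-state interval MDP with parameters $\gamma,r,w$ whose fixed point set is not star-shaped about any point.

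*Proof.* Choose $2<\tau<2\rho$. States 1 and 2 are absorbing, with costs in $[-w,w]$. State 3 can move to state 1 at a cost in $[-1,1]$, or to state 2 at a cost in $[\tau-1,\tau+1]$. State 4 is the same with states 1 and 2 exchanged.

On $\mathcal V^\star$, the vector $x=\gamma(V_1,V_2)$ ranges over $[-\rho,\rho]^2$, all of which is attained by constant costs. Hence $\mathcal V^\star$ is the union, over such $x$, of the boxes with half-widths $(w,w,1,1)$ and centres
$$\big(x_1,\ x_2,\ \min\{x_1,x_2+\tau\},\ \min\{x_2,x_1+\tau\}\big).$$
It contains $y=(\rho+w,\ -\rho-w,\ \tau-\rho-1,\ 1-\rho)$.

A point $V\in\mathcal V^\star$ near $y$ can only come from $x$ near $(\rho,-\rho)$, where the last two coordinates of the centre differ by exactly $\tau$. Such a point satisfies $V_3-V_4\ge\tau-2=y_3-y_4$. If $c$ were a star centre, applying this to the segment from $y$ to $c$ would give $c_3-c_4\ge\tau-2>0$. By symmetry $c_4-c_3>0$, a contradiction. ∎

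### 5.1 Delay lines

Call a function on $\mathbb R^n$ *admissible* if it is the minimum of finitely many functions $c+p^\top x$, where each $p$ is a probability vector. Admissible functions are 1-Lipschitz.

**Definition 11.** Let $G:\mathbb R^n\to\mathbb R^M$ have admissible components, and let $L\ge1$. The *delay MDP* of $(G,L)$ has the following states.

* An absorbing state $o$, with cost in $[-w,w]$.
* States $(l,i)$ for $1\le l\le L$ and $1\le i\le n$, with cost in $[-w,w]$. State $(l,i)$ moves to $(l-1,i)$, or to $o$ if $l=1$. The states $(l,\cdot)$ form *layer* $l$.
* One *output state* for each component of $G$. It has one action for each affine piece $c+p^\top x$ of that component. This action has cost in $[c-1,c+1]$ and moves to $(L,i)$ with probability $p_i$.

We write value vectors as pairs whose second entry collects the output coordinates, and let $\operatorname{pr}$ be the projection onto that entry.

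**Lemma 12.** For the delay MDP of $(G,L)$:

1. $\operatorname{pr}(\mathcal V^\star)\subseteq G(\rho\mathcal B)+\mathcal B$.
2. If $\|x\|\le(1-\gamma^L)\rho$, then $f^\circ(V)=(0,G(x))$ for some $V\in\mathcal V^\star$. In particular, $(0,G(x))+\mathcal B\subseteq\mathcal V^\star$.

*Proof.* Write $V_L$ for layer $L$ of $V$. Then $\operatorname{pr}\mathcal Q(V)=G(\gamma V_L)+\mathcal B$. The non-output coordinates of $V^\circ$ vanish, so Lemma 3 gives $\|\gamma V_L\|\le\rho$ on $\mathcal V^\star$. This proves the first statement.

For the second, write $x=(\gamma+\dots+\gamma^L)v$, where $\|v\|\le w$. Start value iteration at $V^\circ\in\mathcal V^\star$. At step $l=1,\dots,L$, use the costs $v$ on layer $l$ and the midpoint costs elsewhere. By induction, after step $l$ layer $l$ equals $(1+\dots+\gamma^{l-1})v$ and all other non-output coordinates vanish. The final iterate $V$ lies in $\mathcal V^\star$ and satisfies $f^\circ(V)=(0,G(x))$. ∎

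Thus a signal accumulates along the delay line and then leaves it. Afterwards only $G(x)$ is visible, so distant inputs $x$ can produce intersecting boxes.

### 5.2 A rigid arrangement of cubes

Assume $\rho>2$. Put $m=2$ if $\rho\le3$, and $m=1$ if $\rho>3$. Let $K$ be a connected *flag* complex on $n\ge2$ vertices, meaning that pairwise adjacent vertices always span a simplex. Let $d_{ij}$ be the graph distance in $K$, truncated at 2.

In the cube $\mathcal X=[-\rho,\rho]^n$, vertex $i$ is represented by the corner
$$\xi^i=\rho\mathbf 1-2\rho e_i .$$
Put $q_i=\frac12e_i+\frac1{2n}\mathbf 1$ and $\mu(x)=\rho+2+\min_lx_l$, so that $\mu(\xi^l)=2$ for every $l$. Let $G$ have the following admissible components, for all $i$ and all $j\ne i$:
$$h_i(x)=\min_l\{x_l+\rho+2d_{il}\},\qquad g_i(x)=\min\{q_i^\top(x-\xi^i),\ \mu(x)\},$$
$$g_{ij}(x)=\begin{cases}\min\{\tfrac12(x_i+x_j),\ \mu(x)\}&\text{if }m=2,\\[3pt] \min\{1+\tfrac{\rho+1}{2\rho}x_i+\tfrac{\rho-1}{2\rho}x_j,\ \mu(x)\}&\text{if }m=1.\end{cases}$$
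Since $\rho>2$ and $q_i^\top(\xi^l-\xi^i)=\rho$ for $l\ne i$, their values at the corners are as follows.

* $h_i(\xi^l)=2d_{il}$.
* $g_i(\xi^l)$ is 0 for $l=i$, and 2 otherwise.
* If $m=2$, then $g_{ij}(\xi^l)$ is 0 for $l\in\{i,j\}$, and 2 otherwise.
* If $m=1$, then $g_{ij}(\xi^l)$ is 0 for $l=i$, and 2 otherwise.

For $x,y\in\mathcal X$, write $x\sim y$ if $\|G(x)-G(y)\|\le2$. This says that the cubes $G(x)+\mathcal B$ and $G(y)+\mathcal B$ meet.

**Lemma 13.** There is $\eta>0$ such that, with $\mathcal X_i=\{x\in\mathcal X:\|x-\xi^i\|\le\eta\}$:

* (a) For $i\ne j$, we have $\xi^i\sim\xi^j$ if and only if $ij$ is an edge of $K$.
* (b) If $i\neq j$, $x\in\mathcal X_i$, $y\in\mathcal X_j$ and $x\sim y$, then $x=\xi^i$ and $y=\xi^j$.
* (c) If $z\in\mathcal X$ and $z\sim\xi^i$ for $m+1$ distinct indices $i$, then $z\in\{\xi^1,\dots,\xi^n\}$.

*Proof.* Statement (a) follows from the listed values and the triangle inequality for $d$.

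For the other two we use the following observation:
$$x\in\mathcal X,\quad x_i=-\rho,\quad g_i(x)\ge0\quad\Longrightarrow\quad x=\xi^i. \tag{6}$$
Indeed, the hypotheses give $x\le\xi^i$ and $q_i^\top(x-\xi^i)\ge0$, and all entries of $q_i$ are positive.

(b) Near $\xi^j$, with $j\ne i$, the minimum defining $g_i$ is attained by $\mu$. Choose $\eta$ so small that $g_i(y)=\rho+2+y_j$ on $\mathcal X_j$ for all $i\ne j$. Put $\alpha=x_i+\rho\ge0$ and $\beta=y_j+\rho\ge0$. All entries of $x-\xi^i$ other than the $i$th are non-positive, so
$$\beta=g_i(y)-2\le g_i(x)\le\Big(\frac12+\frac1{2n}\Big)\alpha .$$
The same inequality holds with $\alpha$ and $\beta$ exchanged. The factor is less than one, so $\alpha=\beta=0$ and $g_i(x)\ge0$. Now (6) gives $x=\xi^i$. Symmetrically, $y=\xi^j$.

(c) Let $\sigma$ be the set of $m+1$ indices. Suppose first that $z_l=-\rho$ for some $l$. Choosing $i\in\sigma\setminus\{l\}$ gives $g_l(z)\ge g_l(\xi^i)-2=0$, so $z=\xi^l$ by (6).

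Suppose instead that $z_l>-\rho$ for all $l$. For $i\in\sigma$ we have $h_i(z)\le h_i(\xi^i)+2=2$, while every term of $h_i(z)$ with $l\ne i$ exceeds 2. Therefore
$$z_i\le2-\rho\qquad\text{for all }i\in\sigma. \tag{7}$$
If $m=2$ and $\sigma=\{i,j,l\}$, then
$$0=g_{ij}(\xi^l)-2\le g_{ij}(z)\le2-\rho<0.$$
If $m=1$ and $\sigma=\{i,j\}$, then
$$0=g_{ij}(\xi^j)-2\le g_{ij}(z)\le3-\rho<0.$$
Both are contradictions. ∎

The corner cubes thus intersect in the pattern of $K$, and no other input can fill in a simplex of dimension $m$ or more. The next lemma converts this into a topological statement.

**Lemma 14.** Suppose that $|K|$ is simply connected if $m=2$. There are an open set $\mathcal O\supseteq G(\mathcal X)+\mathcal B$ and continuous maps
$$\iota_0:|K|\to\bigcup_i\big(G(\xi^i)+\mathcal B\big),\qquad\psi:\mathcal O\to|K|,$$
such that $\psi\circ\iota_0$ is homotopic to the identity.

*Proof.* Let $\widehat K$ be $K$ together with a new vertex 0 and the simplices $\{0\}\cup\sigma$, where $\sigma\in K$ has at most $m$ vertices. This attaches a cone to the $(m-1)$-skeleton. The inclusion of that skeleton in $|K|$ is null-homotopic, by connectedness if $m=1$ and by simple connectedness if $m=2$. Hence there is a retraction $\chi:|\widehat K|\to|K|$.

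Let $\mathcal X_0=\{x\in\mathcal X:\|x-\xi^i\|\ge\eta\text{ for all }i\}$. The compact sets $\mathcal Y_i=G(\mathcal X_i)+\mathcal B$, $0\le i\le n$, cover $G(\mathcal X)+\mathcal B$. We claim that their nerve is contained in $\widehat K$.

Suppose that the sets indexed by $\tau$ have a common point. Then there are points $x^i\in\mathcal X_i$, $i\in\tau$, that are pairwise related by $\sim$. Put $\sigma=\tau\setminus\{0\}$. If $\sigma$ has at most one element, then $\tau\in\widehat K$. Otherwise Lemma 13(b) gives $x^i=\xi^i$ for $i\in\sigma$, and (a) with the flag property gives $\sigma\in K$. If also $0\in\tau$, then (c) shows that $\sigma$ has at most $m$ elements. This proves the claim.

By compactness, sufficiently small open neighbourhoods $\mathcal O_i$ of the $\mathcal Y_i$ have the same nerve. On $\mathcal O=\bigcup_i\mathcal O_i$, normalize the functions $\operatorname{dist}(\cdot,\mathbb R^M\setminus\mathcal O_i)$ to have sum one. They are the coordinates of a continuous map $\phi:\mathcal O\to|\widehat K|$ with $\phi_i>0$ on $\mathcal Y_i$. Put $\psi=\chi\circ\phi$.

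For each $\sigma\in K$, Lemma 13(a) and (T1) provide a point of $\bigcap_{i\in\sigma}(G(\xi^i)+\mathcal B)$. Let $\iota_0$ send the barycentre of $\sigma$ to this point, and extend affinely over the barycentric subdivision. A simplex of the subdivision is given by a chain $\sigma_0\subset\dots\subset\sigma_k$. By convexity, $\iota_0$ maps it into $G(\xi^i)+\mathcal B$ for every $i\in\sigma_0$.

Both $\phi\circ\iota_0$ and the inclusion $|K|\to|\widehat K|$ therefore map this simplex into
$$\{p\in|\widehat K|:p_i>0\text{ for all }i\in\sigma_0\}.$$
This set is star-shaped about the barycentre of $\sigma_0$, and it can only shrink when we pass to a face of the simplex. A homotopy between the two maps can thus be built inside these contractible sets, by induction on the dimension of the simplex. Composing it with $\chi$ completes the proof. ∎

### 5.3 Classification

We can now combine the guarantees with the construction.

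**Theorem 15.** Fix $\gamma\in(0,1)$ and $0<r\le w$, and let $K$ be a non-empty finite simplicial complex. There is an interval MDP with these parameters whose fixed point set retracts onto a subset homeomorphic to $|K|$ if and only if

* $|K|$ is contractible, when $\rho\le2$;
* $|K|$ is simply connected, when $2<\rho\le3$;
* $|K|$ is connected, when $\rho>3$.

The MDP can be chosen so that this property persists under all small perturbations of $P$, $\underline C$ and $\overline C$. In particular, all its transition probabilities can be positive.

*Proof. Necessity.* Path connectedness and contractibility pass to retracts. The first and third conditions therefore follow from Proposition 6 and the paths (2). By (T3), a retraction of $\mathcal V^\star$ onto a copy of $|K|$ extends to some $\mathcal N_\delta$. When $\rho\le3$, Theorem 9 then shows that $|K|$ is simply connected.

*Sufficiency.* Normalize $r=1$. If $|K|$ is contractible, take $n$ absorbing states with costs in $[-1,1]$ and one with cost in $[-w,w]$. The map $p\mapsto(p/2,0)$ embeds $|K|$ in $\mathcal V^\star$. Its inverse is null-homotopic and so extends to the whole space by (T3). This gives a retraction.

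In the remaining cases $\rho>2$. Replace $K$ by its barycentric subdivision, which is flag, and take $G,\mathcal O,\iota_0,\psi$ as above. Put $\lambda=1-\gamma^L$ and $G_\lambda(x)=\lambda G(x/\lambda)$. The components of $G_\lambda$ are admissible. For the delay MDP of $(G_\lambda,L)$, Lemma 12 and the Lipschitz bound on $G$ give
$$\lambda^{-1}\operatorname{pr}(\mathcal V^\star)\subseteq G(\mathcal X)+\mathcal B+(\lambda^{-1}-1)(\rho+1)\mathcal B .$$
Choose $L$ so large that the right side lies in $\mathcal O$. Then $\Psi(V)=\psi(\lambda^{-1}\operatorname{pr}V)$ is defined on an open set $\mathcal N\supseteq\mathcal V^\star$.

For $p\in|K|$, let $\iota(p)$ have first layer $\lambda p$, output $\lambda\iota_0(p)$, and all other coordinates zero. The first layer makes $\iota$ an embedding. Each $\iota(p)$ is within distance $\lambda$ of a point $(0,G_\lambda(\lambda\xi^i))$, so $\iota(p)\in\mathcal V^\star$ by Lemma 12. Moreover, $\Psi\circ\iota=\psi\circ\iota_0$ is homotopic to the identity. By (T3), $\iota^{-1}$ extends to $\mathcal N$. Composing the extension with $\iota$ retracts $\mathcal N$, and hence $\mathcal V^\star$, onto $\iota(|K|)$.

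*Persistence.* Denote perturbed objects by tildes. Contraction gives
$$d_H(\mathcal V^\star,\widetilde{\mathcal V}^\star)\le\frac{d_H\big(F_{\mathcal C}(\mathcal V^\star),\widetilde F(\mathcal V^\star)\big)}{1-\gamma},$$
which tends to zero with the perturbation. So $\widetilde{\mathcal V}^\star$ remains in the open domain of the retraction.

In both constructions, every point of the copy of $|K|$ is within a fixed distance less than one of $f^\circ(\mathcal V^\star)$. For small perturbations it is therefore within $\tilde r$ of $\tilde f^\circ(\widetilde{\mathcal V}^\star)$, and so it lies in $\widetilde{\mathcal V}^\star$. The same retraction applies. ∎

**Corollary 16.** For any parameters with $\rho>2$, there is an interval MDP for which no continuous map $\mathbb R^S\to\mathcal V^\star$ fixes $\mathcal V^\star$ pointwise.

*Proof.* Take $|K|$ to be the two-dimensional sphere, which is not a retract of $\mathbb R^S$. ∎

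## 6 Application to Stochastic Games

In a single controller game, player one determines the transitions. A policy $\pi_2$ of player two induces the costs $C^1_{sa}(\pi_2)=\sum_b\pi_2(s,b)D^1_{sab}$ for player one [1, Sec. 5]. Intervals are used in [1] to over-approximate these costs. The holes constructed above also occur without any over-approximation.

**Proposition 17.** Suppose the half-widths of an interval MDP depend only on the state, as in Section 5. There is a single controller game, with two actions per state for player two, such that:

1. The set-based Bellman operator of the exact feasible cost set has fixed point $\mathcal V^\star$.
2. Player one's values at stationary Nash equilibria form the topological cube $\mathcal U$.
3. For some sequence of policies of player two, the accumulation points of player one's value iteration are exactly $\mathcal V^\star$.

*Proof.* Let player two's two actions give player one the costs $\underline C_{sa}$ and $\overline C_{sa}$, and let player two's own cost be zero. Mixing these actions in state $s$ sweeps out $[\underline f(V)_s,\overline f(V)_s]$, independently in each state. The one-step images are therefore the boxes $\mathcal Q(V)$, which proves the first statement.

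Every stationary policy of player two, paired with a best response, is an equilibrium. The equilibrium values are thus the solutions of $V\in\mathcal Q(V)$, which proves the second.

For the third, choose points $y_1,y_2,\dots$ of $\mathcal V^\star$ that accumulate at each of its points. For each $j$, take a history $x$ with $x^0=y_j$, and let player two use the $j$ policies that carry $x^j$ to $x^0$. Concatenate these blocks. The iterates remain bounded, so at the end of block $j$ they are within $O(\gamma^j)$ of $y_j$. Their distance to $\mathcal V^\star$ tends to zero, so there are no other accumulation points. ∎

Concavity entered the guarantees only in Lemma 8. To see that it is needed, consider the Shapley operator [14] of a zero-sum game,
$$f_D(V)_s=\operatorname{val}\Big[D_{sab}+\gamma\sum_{s'}P_{s',sab}V_{s'}\Big]_{a,b},$$
where $\operatorname{val}$ is the value of a matrix game. Let $D$ range over a box, and define $\rho$ and $\mathcal V^\star$ as before.

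**Proposition 18.** For Shapley operators, the finite polyhedra occurring as retracts of $\mathcal V^\star$ are exactly the contractible ones when $\rho\le2$, and exactly the connected ones when $\rho>2$.

*Proof.* The operator is order preserving in $D$ and $V$, satisfies $f_D(V+t\mathbf 1)=f_D(V)+\gamma t\mathbf 1$, and obeys the inequalities (1). Lemma 3, Proposition 6 and Lemma 7 therefore hold with the same proofs. This gives necessity, and contractible polyhedra are realized as before.

For $\rho>2$, take $m=1$ in Section 5.2 and replace the functions $g_{ij}$ by
$$\hat g_i(x)=\max_l\min_k\big\{x_k-\xi^l_k+2(e_i)_l\big\}.$$
Then $\hat g_i(\xi^i)=2$ and $\hat g_i(\xi^l)=0$ for $l\ne i$. Only the last step of Lemma 13(c) changes. If $\sigma=\{i,j\}$, then $z\sim\xi^i$ gives $\hat g_i(z)\ge0$. For each $l$, however, we may choose $k\in\sigma\setminus\{l\}$, and (7) then gives $\hat g_i(z)\le4-2\rho<0$.

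Finally, $\hat g_i(x)$ is the value of the matrix game in which the maximizer chooses $l$ and the minimizer chooses a map $l\mapsto k$. It is therefore realized by one output state with deterministic transitions to layer $L$. The remainder of Section 5 is unchanged. ∎

## 7 Numerical Example

Theorem 9 says that loops can be contracted once $\mathcal V^\star$ is thickened by more than $r(\rho/3-1)$. We show that this linear dependence on $\rho$ is necessary.

Take $r=w=1$ and $12<R\le(1-\gamma^L)\rho$. Use the delay MDP with $n=2$ and the three outputs
$$G_0(x)=\tfrac12(x_1+x_2),$$
$$G_1(x)=\min\{\tfrac R2+\tfrac34x_1+\tfrac14x_2,\ R+x_2\},\qquad G_2(x)=\min\{\tfrac R2+\tfrac14x_1+\tfrac34x_2,\ R+x_1\}.$$
For an output vector $y$, put $\alpha=y_1-y_0$ and $\beta=y_2-y_0$. If $y=G(x)$ and $u=(x_1-x_2)/2$, then
$$\alpha=\min\{(R+u)/2,\ R-u\},\qquad\beta=\min\{(R-u)/2,\ R+u\}.$$
Thus $2\alpha-\beta=0$ for $u\le-R/3$, while $\alpha+\beta=R$ for $|u|\le R/3$, and $2\beta-\alpha=0$ for $u\ge R/3$.

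Consider the codimension-two affine subspace $\mathcal T=\{V:\alpha=\beta=R/3\}$. On $\mathcal T$, each of the three equations fails by $R/3$. As a linear function of $y$, each left side has coefficients of total absolute value 4. Lemma 12 therefore gives
$$\operatorname{dist}(\mathcal T,\mathcal V^\star)\ge R/12-1.$$

The same lemma shows that $u\mapsto(0,G(u,-u))$, $-R\le u\le R$, is a closed curve in $\mathcal V^\star$. In the $(\alpha,\beta)$-plane it traces the triangle with vertices $(0,0)$, $(R/3,2R/3)$ and $(2R/3,R/3)$. It winds once around $\mathcal T$, so it cannot be contracted in $\mathcal N_\delta$ for $0<\delta\le R/12-1$.

For instance, take $\gamma=0.99$, $L=400$ and $R=96$. The fixed point set lies in a cube of radius 100 and encircles a tunnel of radius at least 7. In general $R$ can be arbitrarily close to $\rho$, so the slope $1/3$ in Theorem 9 cannot be replaced by a number below $1/12$.

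## 8 Conclusion

With interval costs, the optimal values for constant costs form a topological cube, while the set approached under varying costs can have holes. We have classified the polyhedral retracts of this set for every discount factor and every ratio of interval widths. Star-shapedness is lost above $\rho=1$, higher-dimensional holes appear above $\rho=2$, and retractions onto a circle appear above $\rho=3$.

Three finer questions remain. For $2<\rho\le3$, Theorem 9 implies that $\mathcal V^\star$ itself is simply connected when it is a neighbourhood retract, and we have not decided whether that hypothesis can be dropped. Theorem 15 classifies retracts rather than exact homotopy types. Finally, we have not determined the least number of states needed for a hole.
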